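# The Price of Internal Consistency in Causal Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of causal effects are internally consistent if the average and group effects are averages of one estimated individualized effect. This paper asks how much accuracy that requirement costs when every group is compared with the best estimator designed for that group alone. For groups defined by values or ranges of covariates, the cost is a constant. One explicit signed combination of trees is minimax optimal for all such groups at once, from the population down to a single point, with no logarithmic loss. It also reproduces the double machine learning estimates for large dyadic groups exactly. Honest forests, which average their trees, cannot do this under any splitting rule. For Lipschitz effects and $p$ covariates, the best forest loses a factor of exact order $N^{1/10}$, $N^{1/5}$ and $N^{2/7}$ for $p=2,3,4$, and $N^{1-3/p}$ for $p\ge5$. If groups defined by arbitrary linear indices are added, every estimator loses, and the smallest loss has exact order $\log N$.

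## 1 Introduction

Evaluation studies often report an average treatment effect (ATE), group average treatment effects (GATEs) and individualized average treatment effects (IATEs) side by side. Readers expect these numbers to add up. Lechner and Mareckova (2024, henceforth LM) call this property *internal consistency*. Among the methods they compare, the Modified Causal Forest (*mcf*) has it by construction, because it averages its IATEs. Double machine learning (*dml*) and the Generalized Random Forest (*grf*) use separate estimation steps and do not have it.

The requirement may be costly. IATEs need heavy smoothing, and averaging them reduces their variance but need not reduce their bias. In the simulations of LM, the GATEs of the *mcf* have small variances but too little coverage. It is therefore natural to ask whether accuracy is lost through internal consistency itself or through the way a forest achieves it. We measure the loss by a *price*: the largest factor, over all groups, by which the worst-case mean squared error (MSE) of the averaged IATEs exceeds the minimax MSE for that group.

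The paper makes three contributions. First, the price is bounded for the family of all *boxes*, that is, all groups obtained by restricting covariates to intervals or to single values. The estimator that achieves this is linear in the outcomes and needs no knowledge of the groups to be reported. A ratio version covers unknown smooth covariate densities and estimated doubly robust scores.

Second, forests with the two-sample honesty of the *mcf* pay a polynomial price, even if their splits may use the true data generating process (DGP). The loss already occurs for equal-width groups of single covariates. For Hölder smoothness up to one, we find the exact exponent.

Third, the bounded price is special to boxes. Once groups defined by linear indices are included, the optimal price is of order $\log N$, and estimators that are linear in the outcomes pay a polynomial price.

Section 2 reviews related work and Section 3 defines the model and the price. Section 4 states the results and Section 5 concludes. Appendix A contains all proofs.

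## 2 Review of related work

### 2.1 Estimation at a single level

Each level on its own is well understood. Averages of doubly robust scores estimate the ATE and GATEs (Chernozhukov et al., 2018; Semenova and Chernozhukov, 2021), and smoothing these scores estimates IATEs (Kennedy, 2023). Marginal integration (Newey, 1994; Linton and Nielsen, 1995) obtains low-dimensional rates by averaging a high-dimensional fit, with bandwidths chosen for the particular margin. Donoho and Liu (1991) characterise the minimax risk of a single linear functional. In all these cases the estimator changes with the target.

### 2.2 One estimator for many targets

The closest earlier work is Bickel and Ritov (2003). They show that a minimax curve estimator can also yield an efficient distribution function, and that this *plug-in property* fails for very large classes of functionals. Their guarantee is on the $N^{-1/2}$ scale for the integral over a group. It is therefore not sharp for groups with shrinking population shares, and it does not cover groups of share zero, such as a GATE at a value of a continuous covariate. Our criterion holds each group to its own minimax rate.

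Persson et al. (2026) test and correct the bias of aggregated IATEs for given groups. Wickramasuriya, Athanasopoulos, and Hyndman (2019) reconcile finitely many unbiased forecasts. Neither paper studies simultaneous minimax rates.

### 2.3 Forests and signed weights

Honest causal forests are due to Wager and Athey (2018), and the *mcf* to Lechner (2018). Tan, Agarwal, and Yu (2022) prove lower bounds for single honest trees with oracle partitions in additive models. Cattaneo, Klusowski, and Yu (2025) prove lower bounds for greedy causal trees. Our bound concerns aggregates of whole forests with arbitrary splits.

Our estimator uses known building blocks. Its index set belongs to the sparse grid family of Griebel and Knapek (2009), and its representation by signed grids is the combination technique of Griebel, Schneider, and Zenger (1992). Autin, Claeskens, and Freyermuth (2015) study tensor product projections for curve estimation, and Cattaneo, Klusowski, and Underwood (2023) use signed combinations of forests to reduce pointwise bias. What is new, to our knowledge, is that one such projection is optimal for every box.

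## 3 Causal framework

### 3.1 Model and parameters

We observe $N$ i.i.d. copies of $(X,D,Y)$, where $X\in[0,1]^p$, $p\ge2$, $D\in\{0,1\}$ and $Y=Y^D$. The IATE is $\tau(x)=E(Y^1-Y^0\mid X=x)$.

Fix $s>0$ and let $r=\lceil s\rceil-1$. The Hölder norm $\|g\|_s$ is the largest of the sup-norms of the partial derivatives of $g$ of orders $0,\dots,r$ and the $(s-r)$-Hölder constants of those of order $r$. The Lipschitz case of LM is $s=1$. We write $\|g\|_{L^2}$ and $\|g\|_{L^1}$ for Lebesgue norms on the cube.

Fix $L\ge2$. The model $\mathcal P$ contains all DGPs in which:

- $X$ is uniform, as in the theory of LM;
- $D$ is a fair coin independent of $(X,Y^0,Y^1)$;
- $\|\tau\|_s\le L$ and $E(Y^2\mid X,D)\le L^2$.

The score $\Gamma=2(2D-1)Y$ then satisfies $E(\Gamma\mid X)=\tau(X)$ and $E(\Gamma^2\mid X)\le4L^2$. Section 4.2 relaxes the first two conditions.

A *box* $G$ is a product of intervals of lengths $a_1,\dots,a_p\in[0,1]$, where length zero is allowed. An *index group* is a set $\{x\in[0,1]^p:t\le v'x\le t'\}$ of positive volume. Let $\mathcal B$ be the family of boxes, and let $\mathcal S$ contain all boxes and all index groups.

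Let $|G|$ be the volume of $G$, $\nu_G$ the uniform distribution on $G$, and $\nu_G(g)=\int g\,d\nu_G$. The GATE of $G$ is $\nu_G(\tau)$. The whole cube gives the ATE and a point gives an IATE.

Positive constants $c$ and $C$ depend only on $(p,s,L)$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. All statements are for $N\ge N_0(p,s,L)$.

### 3.2 The price of internal consistency

An internally consistent estimator consists of one bounded function $\hat\tau$ and reports $\nu_G(\hat\tau)$ for every $G$. The benchmark is the minimax risk
$$R_N(G)=\inf_T\sup_{P\in\mathcal P}E_P\big(T-\nu_G(\tau)\big)^2,$$
where the estimator $T$ may be designed for $G$.

**DEFINITION 1.** The *price* of $\hat\tau$ on a family $\mathcal G$ is
$$\rho_N(\hat\tau;\mathcal G)=\sup_{G\in\mathcal G}\ \sup_{P\in\mathcal P}\ \frac{E_P\big(\nu_G(\hat\tau)-\nu_G(\tau)\big)^2}{R_N(G)}.$$

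The price is at least one. For a box $G$, let $h_G\in(0,1]$ solve
$$N\,h_G^{2s}\prod_{k=1}^p\max(a_k,h_G)=1.\tag{1}$$

**PROPOSITION 1.** $R_N(G)\asymp h_G^{2s}$, uniformly over all boxes.

The benchmark is thus $1/N$ for the ATE and $\min\{J/N,\,N^{-2s/(2s+1)}\}$ for $J$ equal-width groups of one covariate. It is $N^{-2s/(2s+q)}$ for a GATE at given values of $q$ covariates. For a point, $h_G$ equals $h_*=N^{-1/(2s+p)}$. Every box satisfies $h_G\le h_*$ and $h_G^{2s}\ge1/N$.

## 4 Internally consistent approaches for estimation and inference

### 4.1 The signed forest

For $m\ge0$, let $Q_m$ be the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree at most $r$ on the $2^m$ dyadic intervals of length $2^{-m}$. These intervals are half-open, except for the last. Put $\Delta_0=Q_0$ and $\Delta_m=Q_m-Q_{m-1}$. For $j\in\mathbb N_0^p$, let $Q_j$ and $\Delta_j$ be the corresponding tensor products. We identify these operators with their kernels. Define
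$$\Lambda=\{j:\ |j|_1+2s|j|_\infty\le\log_2N\},\qquad K=\sum_{j\in\Lambda}\Delta_j,$$
$$\hat\tau^{sf}(x)=\frac1N\sum_{i=1}^NK(x,X_i)\,\Gamma_i.\tag{2}$$

A component is kept when its noise level $(2^{|j|_1}/N)^{1/2}$ is at most its largest possible signal $2^{-s|j|_\infty}$. A component involving few covariates can thus be much finer than one involving all of them.

Expanding the differences gives
$$K=\sum_{j\in\Lambda}\kappa_jQ_j,\qquad\kappa_j=\sum_{e\in\{0,1\}^p}(-1)^{|e|_1}\mathbf 1(j+e\in\Lambda).$$
For $s\le1$, $Q_j$ corresponds to the tree that halves covariate $k$ exactly $j_k$ times and divides each leaf's sum of scores by its expected count. The integers $\kappa_j$ sum to one, but some are negative. We therefore call (2) the *signed forest*.

**THEOREM 1.** For every $s>0$, every box $G$ and every $P\in\mathcal P$,
$$E_P\big(\nu_G(\hat\tau^{sf})-\nu_G(\tau)\big)^2\le Ch_G^{2s}.$$
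Hence $\rho_N(\hat\tau^{sf};\mathcal B)\le C$.

### 4.2 Observational data and the relation to *dml*

Now let $X$ have an unknown density $f$, so that the GATE is $\theta(G)=\nu_G(\tau f)/\nu_G(f)$. Let $\Gamma_i$ be scores whose nuisance functions were fitted on a separate sample, on which we condition. Define
$$\hat f(x)=\frac1N\sum_iK(x,X_i),\qquad\hat\tau(x)=\frac{\sum_iK(x,X_i)\Gamma_i}{N\hat f(x)},\qquad\hat\theta(G)=\frac{\nu_G(\hat\tau\hat f)}{\nu_G(\hat f)}.$$
If $\inf\hat f<1/(2L)$, replace $(\hat\tau,\hat f)$ by $(0,1)$. Then $\hat f$ is a probability density, and all GATEs are averages of the same IATEs under the same covariate distribution.

Let $\hat\theta^{dml}(G)$ be the mean of the scores with $X_i\in G$, and let $a=\min_ka_k$.

**COROLLARY 1.** Suppose that $f\ge1/L$, $\|f\|_s\le L$, $\|\tau\|_s\le L$ and $E(\Gamma^2\mid X)\le4L^2$. Suppose also that $E(\Gamma\mid X)=\tau(X)+\beta(X)$ with $\|\beta\|_{L^2}\le LN^{-1/2}$. Then:

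(a) $E(\hat\theta(G)-\theta(G))^2\le Ch_G^{2s}$ for every box.

(b) With probability at least $1-C/N$, $\hat\theta(G)=\hat\theta^{dml}(G)$ for all products $G$ of dyadic intervals with $N|G|a^{2s}\ge1$. This includes the ATE.

(c) Along any sequence of boxes with $N|G|a^{2s}\to\infty$,
$$\hat\theta(G)-\hat\theta^{dml}(G)=o_P\big((N|G|)^{-1/2}\big).$$

For doubly robust scores with estimated propensities bounded away from zero and one, the condition on $\beta$ holds if the product of the $L^4$ errors of the nuisance estimates is a small enough multiple of $N^{-1/2}$.

Part (c) covers every fixed box of positive volume and $J=o(N^{1/(2s+1)})$ equal-width groups of any covariate. For these groups, whenever the usual normal approximation for *dml* holds, it also holds for $\hat\theta$ with the same standard errors. The efficient *dml* estimates can therefore be completed to an internally consistent system whose IATEs are rate optimal.

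### 4.3 Honest forests

Split the data into a training sample and an estimation sample. Let $\mathcal F$ be generated by the training sample, the covariates and treatments of the estimation sample, and any external randomisation.

**DEFINITION 2.** An *honest forest* consists of $B$ finite partitions of the cube into boxes (leaves) and $B$ subsamples of the estimation sample, all $\mathcal F$-measurable. A tree is *active* at $x$ if its subsample has both a treated and a control observation in the leaf containing $x$. The prediction $\hat\tau(x)$ is the average, over active trees, of the treated mean minus the control mean in that leaf. At each $x$, either at least half of the trees are active, or none is and the prediction is zero.

This covers the *mcf* estimator analysed by LM, whose formula presumes populated leaves. The splitting criterion, the penalty, the subsampling rates and $B$ are unrestricted.

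For an integer $J\ge1$, let $G_{k,l}=\{x:l/(2J)\le x_k\le(l+1)/(2J)\}$ for $k=1,\dots,p$ and $l=0,\dots,2J-1$. Define
$$\gamma_1=\frac{p(p-1)}{(2s+p)(2s+p+1)},\qquad\gamma=\max\Big\{\gamma_1,\ 1-\frac{2s+1}p\Big\}.$$

**THEOREM 2.** (a) For every $s>0$ and $J\ge1$, there is a DGP in $\mathcal P$ under which every honest forest satisfies
$$\max_{k,l}\big|E\nu_{G_{k,l}}(\hat\tau)-\nu_{G_{k,l}}(\tau)\big|\ge cJ^{-s}\quad\text{or}\quad\int\operatorname{Var}\hat\tau(x)\,dx\ge c\,\frac{J^p}N.$$
This holds even if the forest is built with knowledge of the DGP. If $J\ge CN^{1/p}$, the first inequality always holds.

(b) Every honest forest has $\rho_N(\hat\tau;\mathcal B)\ge cN^\gamma$.

(c) If $s\le1$, a single honest tree has $\rho_N(\hat\tau;\mathcal B)\le CN^\gamma$.

Take $J$ to be a large multiple of $N^{1/(2s+p)}$. By (a), a forest with rate-optimal IATEs has squared bias at least $cN^{-2s/(2s+p)}$ for some group of a *single* covariate. That GATE is estimated no faster than the IATE, while *dml* has MSE at most of order $J/N$.

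LM's Proposition 1 states that the *mcf* has a smaller variance than *dml* when there are many groups. Theorem 2 shows that the ranking by MSE can be the reverse, by a factor of order $N^{(p-1)/(2s+p)}$.

Parts (a) and (b) also hold if the outcomes are centred by a bounded function fitted on the training sample, provided that the trees ignore the treatments of the estimation sample (Appendix A.4).

### 4.4 Index groups

GATEs are also reported for ranges of a score, such as a linear index for selection into treatment. If all indices are to be served at once, internal consistency is no longer free.

**THEOREM 3.** Let $s>0$.

(a) $\inf_{\hat\tau}\rho_N(\hat\tau;\mathcal S)\asymp\log N$.

(b) If $\hat\tau(x)=\sum_iW_i(x)Y_i$, with weights of any sign that depend only on covariates and treatments, then $\rho_N(\hat\tau;\mathcal S)\ge cN^{\gamma_1}$.

Boxes and index groups both have finite Vapnik–Chervonenkis dimension. Theorem 1 therefore does not follow from the low complexity of boxes alone. The logarithm in (a) is akin to the cost of an unknown direction in single-index models (Lepski and Serdyukova, 2014), although here each group's direction is known.

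### 4.5 Overview

**Table 1: Smallest attainable price of internal consistency**

| Estimators | Boxes | Boxes and index groups |
|---|---|---|
| All | $\asymp1$ | $\asymp\log N$ |
| Linear in the outcomes | $\asymp1$ | $\ge cN^{\gamma_1}$ |
| Honest forests | $\ge cN^\gamma$, attained if $s\le1$ | $\ge cN^\gamma$ |

*Note:* $\gamma=\gamma_1$ if and only if $p^2\le(2s+1)(2s+p)$. For $s=1$ this means $p\le4$.

## 5 Conclusion

For groups defined by values and ranges of covariates, internal consistency costs only a constant factor. The polynomial loss of honest forests comes from averaging leaf means, and no splitting rule removes it. A signed combination of trees removes it and agrees with *dml* on large groups.

The results concern worst-case rates with known smoothness and fixed dimension. The constants depend on $p$, and we report no simulations. Theorem 2 does not cover forests in which an outcome is used for splitting in one tree and for estimation in another. The exact price of forests for $s>1$, and the price when $s$ is unknown, remain open.

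## Appendix A: Proofs

### A.1 Preliminaries and proof for Proposition 1

For $\|g\|_s\le1$, let $P_g\in\mathcal P$ be the DGP with $Y=Dg(X)+\varepsilon$ and independent standard normal $\varepsilon$. The likelihood ratio of the sample has second moment $(Ee^{Dg(X)^2})^N\le\exp(N\|g\|_{L^2}^2)$ under $P_0$. By Cauchy–Schwarz, every statistic $T$ satisfies
$$(E_gT)^2\le\exp(N\|g\|_{L^2}^2)\,E_0T^2.\tag{A.1}$$
This is the standard bound behind constrained risk inequalities (Brown and Low, 1996; Derumigny and Schmidt-Hieber, 2023).

Define the modulus
$$\omega_G=\sup\{\nu_G(g):\|g\|_s\le1,\ \|g\|_{L^2}\le N^{-1/2}\}.$$
A constant $g$ shows that $\omega_G\ge N^{-1/2}$. If $T$ has worst-case MSE $R$ and $g$ is feasible, then (A.1) gives $\nu_G(g)\le|E_gT-\nu_G(g)|+|E_gT|\le(1+\sqrt e)\sqrt R$. Also, if $|G|>0$, the estimator $(N|G|)^{-1}\sum_i\mathbf 1(X_i\in G)\Gamma_i$ is unbiased. Hence
$$\omega_G^2/8\le R_N(G)\le C/(N|G|).\tag{A.2}$$

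We repeatedly use the following scaling fact. Let $F$ be a fixed smooth function with bounded derivatives, let $M$ be an affine map with Lipschitz constant at most $C/h$, and let $h\le1$. Then $\|h^sF\circ M\|_s\le C$. Throughout, $\varphi$ is a fixed nonzero smooth function with values in $[0,1]$ and support in $(0,1)$.

**Proof of Proposition 1:** The upper bound follows from the first claim of Theorem 1, whose proof does not use the proposition. For the lower bound, let $z$ be the centre of $G$. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Set
$$g(x)=c\,h_G^s\prod_k\chi\Big(\frac{x_k-z_k}{\max(a_k,h_G)}\Big).$$
For small $c$, scaling gives $\|g\|_s\le1$, and (1) gives $\|g\|_{L^2}^2\le c^22^p/N\le1/N$. Since $\nu_G(g)=ch_G^s$, (A.2) completes the proof. ∎

### A.2 Proofs for Theorem 1

Fix a box $G$ and write $h=h_G$. Define
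$$d_j=\int\Delta_j(x,\cdot)\,d\nu_G(x),\qquad u_G=\sum_{j\in\Lambda}d_j,\qquad w_j=\prod_k\min\Big\{1,\frac1{a_k2^{j_k}}\Big\},$$
with $1/0=\infty$. Then $\nu_G(\hat\tau^{sf})=N^{-1}\sum_iu_G(X_i)\Gamma_i$.

**LEMMA 1.** For all $j$ and all $g$ with $\|g\|_s<\infty$,
$$\|d_j\|_{L^2}\le Cw_j2^{|j|_1/2},\qquad\Big|\int d_jg\Big|\le C\|g\|_s\,w_j2^{-s|j|_\infty},\qquad\nu_G(g)=\sum_j\int d_jg.$$

**Proof:** Since $\nu_G$ is a product measure, $d_j$ is a product of functions $\Delta_m\nu$, where $\nu$ is uniform on an interval of some length $a\ge0$. For $m=0$ this function is bounded by $C$.

Let $m\ge1$ and let $I$ be a dyadic interval of length $2^{1-m}$. On $I$, we have $|\Delta_m\nu|\le C2^m\nu(I)\le C2^m\min\{1,1/(a2^m)\}$. If $I$ contains no endpoint of the support of $\nu$, then $\nu$ has a constant density on $I$. Both projections reproduce this density, so $\Delta_m\nu=0$ on $I$. At most two intervals $I$ remain. Taking products gives the $L^2$ bound and $\|d_j\|_{L^1}\le Cw_j$.

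For $j=0$ the second claim is now immediate. For $j\ne0$, choose $k$ with $j_k=|j|_\infty$. In coordinate $k$, $d_j$ is orthogonal to polynomials of degree at most $r$ on each dyadic interval of length $2^{1-j_k}$. Subtracting the Taylor polynomial of $g$ in that coordinate leaves a remainder of at most $C\|g\|_s2^{-sj_k}$. This proves the second claim, and it shows that the series converges absolutely.

The partial sum over $|j|_\infty\le m$ equals $\nu_G(Q_{(m,\dots,m)}g)$. The kernel of $Q_{(m,\dots,m)}$ is local, reproduces constants and has bounded $L^1$ norm. Hence $Q_{(m,\dots,m)}g\to g$ uniformly, which proves the third claim. ∎

The next lemma is the reason why no logarithm appears.

**LEMMA 2.** $\displaystyle\sum_{j\in\mathbb N_0^p}w_j\min\big\{2^{-s|j|_\infty},\,(2^{|j|_1}/N)^{1/2}\big\}\le Ch^s.$

**Proof:** Fix $\eta\in(0,1]$. In each coordinate, $2^{\eta j_k/2}\min\{1,1/(a_k2^{j_k})\}$ grows geometrically until $2^{j_k}$ reaches $1/a_k$ and decays geometrically afterwards. Therefore
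$$\sum_{|j|_\infty\le m}w_j\Big(\frac{2^{|j|_1}}N\Big)^{\eta/2}\le C_\eta\Big(N\prod_k\max(a_k,2^{-m})\Big)^{-\eta/2}.\tag{A.3}$$
Let $m_0=\lfloor\log_2(1/h)\rfloor$. By (A.3) with $\eta=1$ and by (1), the terms with $|j|_\infty\le m_0$ sum to at most $Ch^s$.

For $m>m_0$, (1) gives $N\prod_k\max(a_k,2^{-m})\ge h^{-2s}(h2^m)^{-p}$. Use $\min(x,y)\le x^{1-\eta}y^\eta$ with $\eta=s/(2s+p)$. By (A.3), the terms with $|j|_\infty=m$ sum to at most
$$C\,2^{-sm(1-\eta)}h^{s\eta}(h2^m)^{p\eta/2}=Ch^s(h2^m)^{-s/2}.$$
These bounds are geometric in $m$ and sum to at most $Ch^s$. ∎

**Proof of Theorem 1:** The minimum in Lemma 2 equals its second entry for $j\in\Lambda$ and its first entry otherwise. The two lemmas thus give
$$\|u_G\|_{L^2}\le C\sqrt N\,h^s,\qquad\Big|\int u_Gg-\nu_G(g)\Big|\le C\|g\|_s\,h^s.\tag{A.4}$$
The variance of $\nu_G(\hat\tau^{sf})$ is at most $4L^2\|u_G\|_{L^2}^2/N$. Its bias is $\int u_G\tau-\nu_G(\tau)$. The MSE is therefore at most $Ch^{2s}$, and the lower bound of Proposition 1 gives the bound on the price. ∎

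### A.3 Proof for Corollary 1

Let $\mathcal E$ be the event that the unmodified $\hat f$ satisfies $\inf\hat f\ge1/(2L)$. We first show that $P(\mathcal E^c)\le C/N$.

Apply (A.4) with $G=\{x\}$. This gives $|E\hat f(x)-f(x)|\le Ch_*^s$ and $\|K(x,\cdot)\|_{L^2}^2\le CNh_*^{2s}$. Lemma 2, with all $w_j=1$, also gives
$$|K|\le C\sum_{j\in\Lambda}2^{|j|_1}\le C\Big(\sum_{j\in\Lambda}2^{|j|_1/2}\Big)^2\le CNh_*^{2s}.$$
By Bernstein's inequality, $|\hat f(x)-E\hat f(x)|$ exceeds a given small constant with probability at most $2\exp(-ch_*^{-2s})$. The function $\hat f-E\hat f$ is a polynomial of degree at most $r$ in each coordinate on each of at most $N^p$ dyadic cubes. Its supremum is thus at most $C$ times its maximum over $(r+1)^p$ grid points per cube. A union bound proves the claim.

(a) Write $\theta=\theta(G)$. On $\mathcal E$,
$$\hat\theta(G)-\theta=\frac{N^{-1}\sum_iu_G(X_i)(\Gamma_i-\theta)}{N^{-1}\sum_iu_G(X_i)},\tag{A.5}$$
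and the denominator is at least $1/(2L)$. The numerator has mean $\int u_G(\tau-\theta)f+\int u_G\beta f$. We have $\nu_G((\tau-\theta)f)=0$ and $\|(\tau-\theta)f\|_s\le C$. Hence (A.4) and Cauchy–Schwarz bound this mean by $Ch_G^s$. The variance is at most $Ch_G^{2s}$. The event $\mathcal E^c$ contributes at most $C/N\le Ch_G^{2s}$.

(b) Let $G$ be dyadic with $a_k=2^{-j_k}$. The condition $N|G|a^{2s}\ge1$ says that $j\in\Lambda$. We have $d_{j'}=0$ unless $j'\le j$ in every coordinate, and $\Lambda$ contains all such $j'$. Thus $u_G=\mathbf 1_G/|G|$ almost everywhere, and (A.5) gives $\hat\theta(G)=\hat\theta^{dml}(G)$ on $\mathcal E$. Taking $G$ to be the cube also shows that $\int\hat f=1$.

(c) Put $\alpha_k=\log_2(1/a_k)$. Then $w_j2^{|j|_1/2}=|G|^{-1/2}2^{-|j-\alpha|_1/2}$. Moreover, $j\notin\Lambda$ implies $(1+2s)|j-\alpha|_1>\log_2(N|G|a^{2s})\to\infty$. Consequently,
$$\delta:=\sum_{j\notin\Lambda}w_j2^{|j|_1/2}=o(|G|^{-1/2}).$$
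The *dml* estimator satisfies (A.5) with $\mathbf 1_G/|G|=\sum_jd_j$ in place of $u_G$. For $j\notin\Lambda$ we have $2^{-s|j|_\infty}<(2^{|j|_1}/N)^{1/2}$. By Lemma 1, the difference of the two numerators therefore has mean and standard deviation at most $C\delta/\sqrt N$. Each numerator is $O_P((N|G|)^{-1/2})$, and each denominator is $\nu_G(f)+o_P(1)$. The claim follows. ∎

### A.4 Proofs for Theorem 2

**Proof of (a):** Extend $\varphi$ from $[0,2]$ to a function $\tilde\varphi$ of period two. Let
$$g(x)=A\prod_k\tilde\varphi(2Jx_k),\qquad A=c_0J^{-s},$$
with $c_0$ small enough that $\|g\|_s\le1$. We work under $P_g$. Then $0\le g\le A$ and $\int g=c_1A$ for a constant $c_1>0$. Also, $g$ vanishes on $O_k=\bigcup_{l\text{ odd}}G_{k,l}$ for every $k$.

Write $\hat\tau(x)=\sum_iW_i(x)Y_i$, summing over the estimation sample, with $\mathcal F$-measurable weights. If tree $b$ is active at $x$, let $m_b(x)$ be the mean of $g(X_i)$ over the treated observations of its subsample in the leaf of $x$. Otherwise let $m_b(x)=0$. The function $m_b$ is constant on leaves and takes values in $[0,A]$. With $\bar m=B^{-1}\sum_bm_b$, Definition 2 gives
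$$\bar m(x)\le E(\hat\tau(x)\mid\mathcal F)\le2\bar m(x).$$

Suppose that all biases in the statement are at most $\eta A$, where $\eta=c_1/(8p+2)$. Averaging them over odd $l$, and over all $l$, gives
$$E\int_{O_k}\bar m\le\frac{\eta A}2,\qquad E\int\bar m\ge\frac{(c_1-\eta)A}2.$$

Call a leaf *long* if one of its sides has length at least $1/J$, and *short* otherwise. An interval of length $\ell\ge1/J$ contains at least $\ell J/2$ disjoint full periods. Hence at least a quarter of the volume of a long leaf lies in one of the sets $O_k$. Since $m_b$ is nonnegative and constant on leaves, its integral over all long leaves is at most $4\sum_k\int_{O_k}m_b$.

Let $q(x)$ be the share of the $B$ trees that are active at $x$ and have a short leaf there. It follows that
$$A\,E\int q\ \ge\ \frac{(c_1-\eta)A}2-2p\eta A\ =\ \frac{c_1A}4.$$

Let $n(x)$ count the estimation observations within sup-distance $1/J$ of $x$. The treated ones among them have total weight at least $q(x)$. Thus $q(x)^2\le n(x)\sum_iW_i(x)^2$. By Cauchy–Schwarz,
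$$\Big(\frac{c_1}4\Big)^2\le E\int n\cdot E\int\sum_iW_i^2\le N\Big(\frac2J\Big)^pE\int\sum_iW_i^2.$$
Honesty gives $\operatorname{Var}(\hat\tau(x)\mid\mathcal F)=\sum_iW_i(x)^2$, which yields the variance bound. Finally, $\sum_iW_i^2\le2$, so the last display is impossible for $J\ge CN^{1/p}$. ∎

Centring by a function $\hat\mu$ fitted on the training sample adds the $\mathcal F$-measurable term $-\sum_iW_i(x)\hat\mu(X_i)$. If the trees ignore the treatments of the estimation sample, this term changes sign when all those treatments are swapped. It therefore has mean zero. Neither the biases nor the conditional variance change, so the proof still applies.

**Proof of (b):** By (A.2), $R_N(G_{k,l})\le CJ/N$. By Proposition 1, $R_N(\{x\})\le Ch_*^{2s}$. Part (a) therefore gives
$$\rho_N\ge c\min\{NJ^{-2s-1},\,(Jh_*)^p\}.$$
Both terms are of order $N^{\gamma_1}$ for $J=\lceil1/h_1\rceil$, where
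$$h_1=N^{-(2s+2p)/((2s+p)(2s+p+1))}.$$
For $J=\lceil CN^{1/p}\rceil$ the bias inequality must hold, so $\rho_N\ge cN^{1-(2s+1)/p}$. ∎

**Proof of (c):** Let $h$ be the smallest power of two that is at least $\max\{h_1,N^{-1/p}\}$, and put $\lambda=Nh^p\ge1$. Use an estimation sample of size $n=\lfloor N/2\rfloor$. Start with the unit cube. Divide a cube of side greater than $h$ into its $2^p$ children if every child contains observations from both arms. Otherwise make it a leaf.

The event that an arm is missing from the whole estimation sample has probability $2^{1-n}$. It contributes at most $C/N\le Ch_G^{2s}$ to the MSE, and we work on its complement. Let $\ell(x)$ be the side of the leaf containing $x$. A leaf of side greater than $h$ has a child that lacks an arm, so
$$P(\ell(x)=2^ih)\le C\exp(-c\lambda2^{ip}),\qquad i\ge1.\tag{A.6}$$

Condition on the tree and on the leaf and arm of every observation. The only further restriction is that, in each leaf $S$ of side greater than $h$, some child lacks an arm. This event concerns $S$ alone and is invariant under permutations of its children. Hence the leaf estimates are conditionally independent, and each covariate in $S$ is conditionally uniform on $S$. The estimate in $S$ thus has conditional mean $\nu_S(\tau)$.

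Its conditional variance $V_S$ is at most $4L^2$. If $S$ has side $h$, there is no further restriction, and $V_S\le L^2(1/n_S^0+1/n_S^1)$, where $n_S^d$ is the count in arm $d$.

*Variance.* Let $S(x)$ be the leaf of $x$. For a fixed cube $S$ of side $h$, the count $n_S^d$ is binomial, so $E[\mathbf 1(n_S^d>0)/n_S^d]\le C/\lambda$. With (A.6), this gives
$$E[\ell(x)^pV_{S(x)}]\le Ch^p/\lambda+C\sum_{i\ge1}(2^ih)^pe^{-c\lambda2^{ip}}\le C/N.$$
For a box $G$, we have $\nu_G(S(x))\le\ell(x)^p/\prod_k\max(a_k,h)$. The expected conditional variance of $\nu_G(\hat\tau)$ is therefore
$$E\int\nu_G(S(x))V_{S(x)}\,d\nu_G(x)\le\frac C{N\prod_k\max(a_k,h)}\le Ch_G^{2s}\big\{1+(h_*/h)^p\big\},$$
where the last step uses (1) and $h_G\le h_*$.

*Bias.* The conditional bias is $\sum_S\int_S(\nu_S(\tau)-\tau)\,d\nu_G$. Leaves contained in $G$ contribute zero. At any other point $x\in G$, the integrand is at most $C\ell(x)^s$ in absolute value, because $s\le1$. Such a point lies within distance $\ell(x)$ of the boundary of $G$.

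The points within distance $\ell$ of this boundary have $\nu_G$-mass at most $C\min(1,\ell/a)$, where $a=\min_ka_k$. Sum over the possible values $\ell=2^ih$ and apply Minkowski's inequality and (A.6). The conditional bias then has second moment at most $Ch^{2s}\min(1,h/a)^2$.

If $h\le h_G$, this is at most $Ch_G^{2s}$. If $h>h_G$, then (1) gives $h_G^{-2s}\le N\max(a,h)$, so it is at most $Ch_G^{2s}Nh^{2s+1}$.

By Proposition 1, the price is at most $C\{1+(h_*/h)^p+Nh^{2s+1}\}\le CN^\gamma$. ∎

### A.5 Proofs for Theorem 3

**Proof of the lower bounds:** Let $\rho=\rho_N(\hat\tau;\mathcal S)$. We may assume that $\rho\le N^{\gamma_1}$, since otherwise both lower bounds hold. Define $h$ by $Nh^{2s+1}=C_0\rho$, with a large constant $C_0$ chosen below. Since $\gamma_1<1$, we have $(p+1)h\le1/8$ for large $N$.

Let $x_0$ be the centre of the cube. For a unit vector $v$ and real $t$, put
$$\psi=\sum_{l=0}^p(-1)^l\binom pl\mathbf 1_{[l,l+1)},\qquad T_{v,t}(g)=\int_{[0,1]^p}g(x)\,\psi\Big(\frac{v'(x-x_0)-t}h\Big)dx.$$
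The Fourier transform of $\psi$ satisfies $|\mathrm F\psi(u)|\le\min(|u|,2)^p$, so $|\mathrm F\psi(u)|^2\le C|u|^{p-1}$. Extend $g$ by zero. As a function of $t$, $T_{v,t}(g)$ has a Fourier transform of modulus $h|\mathrm F\psi(hu)|\,|\mathrm Fg(uv)|$. Plancherel's identity and polar coordinates give
$$\int_{|v|=1}\int_{\mathbb R}T_{v,t}(g)^2\,dt\,dv\le Ch^{p+1}\int_{|v|=1}\int_{\mathbb R}|u|^{p-1}|\mathrm Fg(uv)|^2\,du\,dv\le Ch^{p+1}\|g\|_{L^2}^2.\tag{A.7}$$

Now let $|t|\le1/8$. Hyperplanes within distance $1/4$ of $x_0$ cut the cube in sections whose areas lie between two positive constants. Thus $T_{v,t}$ is a fixed combination of integrals over $p+1$ index groups, each of volume $\asymp h$. Take
$$g(x)=c_0h^s\varphi\Big(\frac{v'(x-x_0)-t}h\Big),$$
with $c_0$ small. Then $\|g\|_s\le1$, $N\|g\|_{L^2}^2\le CNh^{2s+1}$ and $T_{v,t}(g)\ge ch^{s+1}$. By the definition of $\rho$ and by (A.2),
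$$|E_gT_{v,t}(\hat\tau)-T_{v,t}(g)|\le Ch\Big(\frac\rho{Nh}\Big)^{1/2}=C\,C_0^{-1/2}h^{s+1}.$$
Fix $C_0$ so large that $E_gT_{v,t}(\hat\tau)\ge ch^{s+1}/2$. Inequality (A.1) then gives
$$E_0T_{v,t}(\hat\tau)^2\ge ch^{2s+2}/H,\qquad H=e^{C\rho}.$$

For a linear estimator, we may take $H=C\rho$ instead. Indeed, $T_{v,t}(\hat\tau)=\sum_ib_iY_i$ with coefficients depending only on covariates and treatments. Cauchy–Schwarz gives
$$(E_gT_{v,t}(\hat\tau))^2\le N\|g\|_{L^2}^2\,E\sum_ib_i^2=N\|g\|_{L^2}^2\,E_0T_{v,t}(\hat\tau)^2.$$

Integrate the lower bound over all $v$ and $|t|\le1/8$, and apply (A.7) to $\hat\tau$. Since $\mathcal S$ contains all points,
$$C\rho h_*^{2s}\ge E_0\|\hat\tau\|_{L^2}^2\ge\frac{ch^{2s+1-p}}H\ge\frac{c\rho}{Nh^pH}.$$
Using $Nh_*^{2s}=h_*^{-p}$, we obtain
$$H\ge c\,(h_*/h)^p\ge c\,\rho^{-p/(2s+1)}N^{p(p-1)/((2s+1)(2s+p))}.$$
With $H=e^{C\rho}$, this gives $\rho\ge c\log N$. With $H=C\rho$, it gives $\rho\ge cN^{\gamma_1}$. ∎

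**Proof of the upper bound in (a):** We combine the modulus duality of Donoho and Liu (1991) with the standard median-of-means and minimum distance devices.

*Step 1: a finite family.* Each $G\in\mathcal S$ is a polytope defined by at most $2p+2$ inequalities. It can be triangulated into at most $C$ simplices, and $\nu_G$ is a mixture of their uniform distributions. The vertices and mixture weights form a bounded vector of bounded length.

Consider two groups with the same dimension and number of simplices, whose vectors differ by at most $\delta\le1$. Coupling the barycentric coordinates gives $|\nu_G(g)-\nu_{G'}(g)|\le C\delta^{\min(s,1)}\|g\|_s$. Choose one group from each occupied cell of a sufficiently fine grid. This yields $\mathcal S'\subset\mathcal S$ with at most $N^C$ elements, such that every $G$ has a $G'\in\mathcal S'$ with
$$|\nu_G(g)-\nu_{G'}(g)|\le\|g\|_s/N\quad\text{for all }g.\tag{A.8}$$
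In particular, $\omega_{G'}\le\omega_G+1/N\le2\omega_G$.

*Step 2: separate estimators.* By homogeneity, $|\nu_G(g)|\le\omega_G(\|g\|_s+\sqrt N\|g\|_{L^2})$. View $\nu_G$ as a functional on the diagonal of the product of the Hölder space and $L^2$, and extend it by the Hahn–Banach theorem. Its restriction to the second factor is integration against some $u\in L^2$, and
$$\|u\|_{L^2}\le\sqrt N\,\omega_G,\qquad\Big|\nu_G(g)-\int ug\Big|\le\omega_G\|g\|_s.$$

Divide the sample into $k=\lceil C\log N\rceil$ batches of size $\lfloor N/k\rfloor$. Let $T_G$ be the median of the batch means of $u(X_i)\Gamma_i$. By Chebyshev's inequality, each batch mean is within $C\sqrt k\,\omega_G$ of $\nu_G(\tau)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-k/8}$. For a large enough constant in $k$, the bound holds for all $G\in\mathcal S'$ with probability at least $1-1/N$.

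*Step 3: one function.* By the Arzelà–Ascoli theorem, the ball $\{\|g\|_s\le L\}$ contains a finite $1/N$-net in the sup-norm. Let $\hat\tau$ minimise
$$\max_{G\in\mathcal S'}|\nu_G(g)-T_G|/\omega_G$$
over this net. On the event of Step 2, the net element closest to $\tau$ has criterion at most $C\sqrt k$. Hence $|\nu_G(\hat\tau-\tau)|\le C\sqrt k\,\omega_G$ for all $G\in\mathcal S'$. By (A.8), the same bound holds for all $G\in\mathcal S$.

The complementary event contributes at most $4L^2/N\le C\omega_G^2$ to the MSE. By (A.2), the MSE is therefore at most $Ck\,\omega_G^2\le CR_N(G)\log N$. ∎
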